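# The error bound for factor model discriminant rules: A short proof and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duarte Silva (2009) bounds the asymptotic worst-case error of a linear discriminant rule built on a least squares factor fit, and deduces that the rule is asymptotically optimal when the factor model is true. That theorem cannot be proved at full strength, because it is false. It fails for an exact one-factor model, and it fails on the whole parameter space when the bounds in its derivative conditions are fixed constants. The reason is that the rule collapses to naive Bayes when the number of variables, $p$, grows faster than the sample size, $n$.

Two correct versions are proved, neither using derivative conditions. The first follows from two elementary inequalities. It applies when $p/n\to0$, and extends to arbitrary $p$ after truncating the variables, under a tail condition. The second is the original inequality for $n/p\to0$, with the worst case and the constant both taken over all well-conditioned covariance matrices.

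**Key words:** Discriminant Analysis, High Dimensionality, Factor Models, Kantorovich Inequality.

**AMS subject classification:** 62H30

## 1 Introduction

Fisher's linear rule needs an invertible covariance estimate, which the sample covariance matrix does not supply when variables outnumber observations. Bickel and Levina [2] studied the naive rule, which keeps only the sample variances. Using the Kantorovich inequality, they bounded its asymptotic error in terms of the condition number of the correlation matrix.

Duarte Silva [5] replaced the diagonal estimate by a fitted factor model. Theorem 1 of [5] asserts the corresponding bound, with a condition number that measures the distance from the factor model. Its proof expands the error rate, then expands the fitted loadings, and finally perturbs the inverse of the fitted matrix. I know of no other proof. The author continued this line of work in [6], whose statements are not examined here. Bing and Wegkamp [3] obtain optimal rates for principal component classifiers in a different latent factor model.

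This note set out to simplify the proof in [5]. It does not prove the theorem at full strength, and gives counterexamples showing that this is impossible. The obstruction is related to the known inconsistency of principal components for weak factors [7, 8, 9]. A corrected theorem does have a much simpler proof: the Kantorovich inequality is applied directly to the *estimated* matrix, and that matrix is shown to be nearly a population fit. This replaces all three steps above.

Section 2 defines the rule. Section 3 states the original claim and the results. Section 4 treats truncation, and Section 5 records what remains open. The theorems are proved in Appendices A to C.

## 2 The Factor Model Rule

Given its label $Y\in\{0,1\}$, an observation $X$ has distribution $N_p(\mu+(Y-\frac12)\Delta,\Sigma)$. The training groups have sizes $n_0,n_1\to\infty$. Put $n=n_0+n_1$ and $\nu=n-2$. The pooled sample covariance matrix can be written as

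$$S=HH^T,\qquad H=\nu^{-1/2}\Sigma^{1/2}Z,$$

where $Z$ is a $p\times\nu$ matrix of independent standard normal variables. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm.

Fix $q\ge1$ and $k_0>0$. A *factor matrix* is a sum $T=L+D$, where $L=\beta\beta^T$ with $\beta\in\mathbb R^{p\times q}$, and $D=\Omega^2$ is diagonal with $\Omega_{jj}\ge k_0$. A *fit* of a symmetric matrix $A$ is a factor matrix minimizing $\|A-T\|_F^2$. An *$\eta$-fit* comes within $\eta$ of that minimum. The constraint on $\Omega$ is strict in [5]. Closing it guarantees that fits exist, and any minimizer under the strict constraint is still a fit.

Minimizing separately over $D$ and $L$ shows that every fit satisfies

$$D=D_A(L):=\operatorname{diag}\big(\max\{A_{jj}-L_{jj},k_0^2\}\big),\qquad L=\sum_{a=1}^q\max\{\lambda_a,0\}\,v_av_a^T,\tag{1}$$

where $(\lambda_a,v_a)$ are $q$ leading orthonormal eigenpairs of $A-D$. In particular, $\operatorname{tr}L\le q\|A\|$.

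Let $\hat T=\hat L+\hat D$ be any measurably chosen fit of $S$. The rule of [5] is

$$\delta(X)=\mathbf 1\big(\hat\Delta^T\hat T^{-1}(X-\hat\mu)>0\big).\tag{2}$$

In [5] the vector $X-\mu$ is called $\gamma$. The conditions placed there on $\gamma$ are read here as conditions on the parameter $\mu$.

## 3 Asymptotic Properties

Fix $c>0$, $0<k_1\le k_2$ and a compact set $B\subset l_2$. Padding finite vectors with zeros, let

$$\Theta_p=\big\{\theta=(\Delta,\mu,\Sigma):\ \Delta^T\Sigma^{-1}\Delta\ge c^2,\ \ k_1I\preceq\Sigma\preceq k_2I,\ \ \Delta,\mu\in B\big\}.$$

For a family $\Gamma=(\Gamma_p)$ with $\Gamma_p\subset\Theta_p$, the worst-case error is

$$\overline W_\Gamma=\sup_{\theta\in\Gamma_p}P_\theta(\delta(X)=1\mid Y=0).$$

As in [5], the mean estimators are assumed throughout to satisfy

$$\sup_{\theta\in\Gamma_p}E_\theta\big(\|\hat\Delta-\Delta\|^2+\|\hat\mu-\mu\|^2\big)\to0.\tag{3}$$

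Let $\kappa(T,\Sigma)$ be the ratio of the largest to the smallest eigenvalue of $T^{-1}\Sigma$. Let $K(\Gamma)$ be its supremum over all $p$, all $\theta\in\Gamma_p$ and all fits $T$ of $\Sigma$. This is the constant $K_{0F_q}$ of [5]. Put $g(K)=\sqrt K/(1+K)$, which decreases from $1/2$ to $0$ on $[1,\infty]$.

Theorem 1 of [5] asserts that, when $(\ln p)/n\to0$ and $n/p\to d<\infty$,

$$\limsup_{n\to\infty}\overline W_\Gamma\le1-\Phi\big(c\,g(K(\Gamma))\big).\tag{4}$$

Its parameter space has one further requirement: the sums

$$\sum_{j',l'}\left|\frac{\partial\beta_{ja}}{\partial\Sigma_{j'l'}}\right|,\qquad\sum_{j',l'}\left|\frac{\partial\Omega_{jj}}{\partial\Sigma_{j'l'}}\right|\tag{5}$$

must tend to finite limits $e$ and $f$. Here each symmetric pair of entries is counted once. Call $\theta$ *$(e,f)$-regular* if $\Sigma$ has a unique fit, all $\Omega_{jj}>k_0$, the fitted $(\beta,\Omega)$ is differentiable at $\Sigma$, and the sums (5) are at most $e$ and $f$ for all $j,a$.

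Three readings of the claim must be distinguished.

* **(a)** $\Gamma$ is a given regular model. This is how [5] uses the theorem when it concludes that the constant is one, and the rule optimal, if the factor model is true.
* **(b)** $\Gamma=\Gamma(e,f)$ consists of all $(e,f)$-regular parameters. This matches the proof in [5], which uses a common bound on (5) and asserts uniform convergence.
* **(c)** No common bound is imposed. A condition on limits alone says nothing about any single dimension, so I represent this weakest reading by $\Gamma=\Theta$.

For the corrected theorem, define $K_\eta(\Gamma)$ like $K(\Gamma)$ but with $\eta$-fits in place of fits, and put $K^+(\Gamma)=\lim_{\eta\downarrow0}K_\eta(\Gamma)$. Say that the fits are *well separated* if the operator norm distance from an $\eta$-fit to the set of fits tends to zero with $\eta$, uniformly over $\Gamma$. This is the usual condition in the theory of M-estimators [10, Section 5.2].

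**Theorem 1.** *If $p/n\to0$, then for every family $\Gamma$,*

$$\limsup_{n\to\infty}\overline W_\Gamma\le1-\Phi\big(c\,g(K^+(\Gamma))\big).\tag{6}$$

*If the fits are well separated, then $K^+(\Gamma)=K(\Gamma)$, so (4) holds. If every $\Sigma$ in $\Gamma$ is a factor matrix, then $K^+(\Gamma)=1$ and the bound is the Bayes benchmark $1-\Phi(c/2)$.*

The proof is in Appendix A. It does not need the loadings to be identifiable. In high dimension the rule behaves differently.

**Theorem 2.** *Let $(\ln p)/n\to0$ and $n/p\to0$, and put $V=\operatorname{diag}(\max\{\Sigma_{jj},k_0^2\})$. Uniformly over any family $\Gamma$, $\|\hat T^{-1}\hat\Delta-V^{-1}\Delta\|\to0$ in probability, and*

$$P_\theta(\delta(X)=1\mid Y=0)=1-\Phi\left(\frac{\Delta^TV^{-1}\Delta}{2(\Delta^TV^{-1}\Sigma V^{-1}\Delta)^{1/2}}\right)+o(1).\tag{7}$$

*Moreover, (4) holds for $\Gamma=\Theta$.*

The proof is in Appendix B. When all variances are at least $k_0^2$, formula (7) is the error of the naive rule. Thus reading (c) is true for $d=0$, but only because $K(\Theta)$ is at least the constant of the naive rule. Readings (a) and (b) are false.

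**Theorem 3.** *Let $q=k_0=k_1=1$, $k_2=2$, $e=200$, $f=5$ and $c>0$. There is a compact set $B$ such that the following hold whenever $(\ln p)/n\to0$ and $n/p\to0$.*

*(a) There is an $(e,f)$-regular exact one-factor model, hence with $K=1$, whose limiting error exceeds $1-\Phi(c\,g(1.99))$.*

*(b) The whole space $\Gamma=\Gamma(e,f)$ has $K(\Gamma)\le3.995$, but $\liminf\overline W_\Gamma\ge1-\Phi(c\,g(3.996))$.*

The proof is in Appendix C. The faulty step in [5] is the Taylor expansion in its equations (29)–(30), whose remainders are not uniform in $p$. Its consequence (33), entrywise consistency of $\hat T$, fails in these examples: $\hat T_{12}\to0$ in probability, while $T_{12}$ is a positive constant.

## 4 Truncation and Variable Selection

Let $m=m_n\le p$ satisfy $m\to\infty$ and $m/\min(n_0,n_1)\to0$. Keeping the first $m$ coordinates of the sample means gives estimators satisfying (3). Indeed, each has total variance at most $mk_2(1/n_0+1/n_1)$, and its bias vanishes uniformly because $B$ is compact.

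Truncating $X-\hat\mu$ as well, as in Section 4 of [5], does not avoid Theorem 3. It only truncates $\hat T^{-1}\hat\Delta$, and so leaves (7) unchanged. The truncation has to precede the factor fit.

**Corollary.** *Suppose the Bayes directions $\Sigma^{-1}\Delta$ of $\Gamma$ lie in a compact subset of $l_2$. Apply rule (2), with sample means, to the first $m$ variables only. Then (6) holds however fast $p$ grows, with $K^+$ computed from the leading $m\times m$ blocks of the covariance matrices.*

*Proof.* Let $w=\Sigma^{-1}\Delta$, and let $w'$ be its truncation. The squared Mahalanobis distance of the first $m$ variables is at least

$$2w'^T\Delta-w'^T\Sigma w'=\Delta^T\Sigma^{-1}\Delta-(w-w')^T\Sigma(w-w')\ge c^2-o(1).$$

Apply Theorem 1, whose proof does not use $B$, in dimension $m$ with any $c'<c$. Then let $c'\uparrow c$. ∎

For exact factor models whose loading columns lie in $B$, the hypothesis follows from $w=D^{-1}(\Delta-\beta\beta^Tw)$. Their leading blocks are again factor matrices, so the truncated rule attains the benchmark $1-\Phi(c/2)$.

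## 5 Discussion and Open Questions

With bounded eigenvalues and $p\gg n$, the fitted factors follow sampling noise and give no asymptotic gain over the naive rule. Fitting them to $o(n)$ variables restores the intended behavior, under the conditions of the Corollary. These results do not conflict with the simulations in [5], where the dimension is moderate and the leading factor is strong.

I have not decided reading (c) when $0<d<\infty$. Neither the positive results for the untruncated rule nor the counterexamples cover that proportional regime.

## A Proof of Theorem 1

Two standard facts are used. The Kantorovich inequality says that a positive definite matrix $M$ with condition number $\kappa$ satisfies

$$v^Tv\ge2g(\kappa)\,(v^TMv)^{1/2}(v^TM^{-1}v)^{1/2}\quad\text{for all }v.\tag{8}$$

Its use for this problem comes from [2]. Also, for $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$, with probability at least $1-2\exp(-t^2/2)$ [4, Theorem II.13].

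**Step 1: a bound valid for every training sample.** Put $\hat K=\kappa(\hat T,\Sigma)$ and $w=\hat T^{-1}\hat\Delta$. If $w=0$, the error in group 0 is zero. Otherwise, given the training sample, it equals $1-\Phi(\psi)$, where

$$\psi=\frac{w^T(\hat\Delta/2+\xi)}{(w^T\Sigma w)^{1/2}},\qquad\xi=\hat\mu-\mu+\frac{\Delta-\hat\Delta}2.\tag{9}$$

Apply (8) with $M=\hat T^{-1/2}\Sigma\hat T^{-1/2}$ and $v=\hat T^{-1/2}\hat\Delta$. Since $g\le1/2$,

$$\psi\ \ge\ g(\hat K)\,\|\Sigma^{-1/2}\hat\Delta\|-\frac{\|\xi\|}{\sqrt{k_1}}\ \ge\ c\,g(\hat K)-\frac{\|\hat\Delta-\Delta\|+\|\hat\mu-\mu\|}{\sqrt{k_1}}.\tag{10}$$

**Step 2: $\hat T$ is nearly a fit of $\Sigma$.** This is the usual comparison of objective values for least squares matrix estimators (see, for example, [1]). Put $\varepsilon=\|S-\Sigma\|$ and

$$\phi_A(L)=\|A-L-D_A(L)\|_F^2.$$

On symmetric matrices, $\phi_A$ has the continuous gradient $-2(A-L-D_A(L))$. Since $\|D_S(L)-D_\Sigma(L)\|\le\varepsilon$, the gradient of $h=\phi_\Sigma-\phi_S$ has operator norm at most $4\varepsilon$ everywhere.

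Let $L+D$ be a fit of $\Sigma$. As $\phi_S(\hat L)\le\phi_S(L)$, the mean value theorem gives

$$\phi_\Sigma(\hat L)-\phi_\Sigma(L)\le h(\hat L)-h(L)\le4\varepsilon(\operatorname{tr}\hat L+\operatorname{tr}L)\le4q\varepsilon(2k_2+\varepsilon)=:\eta.$$

So $\hat L+D_\Sigma(\hat L)$ is an $\eta$-fit of $\Sigma$, and it lies within $\varepsilon$ of $\hat T$. If two factor matrices are within $\varepsilon$ of each other, each is at most $1+\varepsilon/k_0^2$ times the other in the order $\preceq$. Therefore

$$\hat K\le(1+\varepsilon/k_0^2)^2K_\eta(\Gamma).\tag{11}$$

**Conclusion.** When $p/n\to0$, the singular value bound gives $\varepsilon\le k_2\|ZZ^T/\nu-I\|\to0$ in probability, uniformly in $\theta$. Insert (11) and (3) into (10), and take expectations of the bounded conditional error. This gives (6).

The comparison used for (11) also shows that $K^+=K$ when the fits are well separated. If $\Sigma$ is a factor matrix, every $\eta$-fit is within $\sqrt\eta$ of $\Sigma$. A family of such matrices therefore has $K^+=K=1$. ∎

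## B Proof of Theorem 2

It suffices to treat an arbitrary sequence of parameters. Passing to a subsequence, assume $p^{-1}\operatorname{tr}\Sigma$ and $p^{-1}\operatorname{tr}\Sigma^2$ converge.

The following semicircle law is Theorem 2.1 with Remark 2.3 of [11]. If these two limits are positive, $\|\Sigma\|$ is bounded, $\nu\to\infty$ and $\nu/p\to0$, then the empirical spectral distribution of

$$(p\nu)^{-1/2}\big(Z^T\Sigma Z-(\operatorname{tr}\Sigma)I\big)$$

converges almost surely to a centered, nondegenerate semicircle law.

Put $G=H^TH$, with eigenvalues in decreasing order, and fix $\alpha\in(0,1)$. It follows that $\lambda_q(G)\ge k_1p/\nu$ with probability tending to one, and that

$$\lambda_q(G)-\lambda_{\lceil\alpha\nu\rceil}(G)\to\infty\quad\text{in probability}.\tag{12}$$

The singular value bound gives $\|H\|^2=O_P(p/\nu)$. The chi-square Chernoff bound gives $P(\max_jS_{jj}>2k_2)\le p\exp(-\nu/7)\to0$, so $\|\hat D\|=O_P(1)$ by (1).

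**Step 1: $\hat L_{jj}=o_P(1)$ for each fixed $j$.** By (1) and Weyl's inequality, with probability tending to one $\hat L$ is a sum of $q$ terms $bb^T$ with

$$(S-\hat D)b=\lambda b,\qquad\|b\|^2=\lambda\ge\lambda_q(G)-\|\hat D\|.$$

For one such term put $u=H^Tb/\lambda$. Then $Hu=b+\hat Db/\lambda$. Let $y^T$ be row $j$ of $H$. Since $\|H\|/\sqrt\lambda=O_P(1)$,

$$|b_j|\le|y^Tu|,\qquad\|u\|=O_P(1),\qquad\|(G-\lambda I)u\|=\|H^T\hat Db\|/\lambda=O_P(1).\tag{13}$$

Let $\mathbf e_j$ be the $j$th coordinate vector and $s=\Sigma\mathbf e_j/\Sigma_{jj}$. The regression residual $H'=H-sy^T$ is independent of $y$. The quantities $\|s\|$, $E\|y\|^2=\Sigma_{jj}$ and $E\|H^Ts\|^2=s^T\Sigma s$ are bounded. Hence $G'=H'^TH'$ satisfies $\|G'-G\|=O_P(1)$, and so $\|(G'-\lambda I)u\|=O_P(1)$.

Let $\Pi$ project onto the leading $\lceil\alpha\nu\rceil$ eigenvectors of $G'$. By (12) and Weyl's inequality, the distance from $\lambda$ to the remaining eigenvalues of $G'$ tends to infinity in probability. Thus $\|(I-\Pi)u\|=o_P(1)$. By (13) and the independence of $\Pi$ and $y$,

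$$|b_j|\le\|\Pi y\|\,\|u\|+o_P(1),\qquad E\|\Pi y\|^2\le k_2\lceil\alpha\nu\rceil/\nu.$$

As $\alpha$ is arbitrary, $b_j=o_P(1)$.

**Step 2: the limiting rule.** Step 1 and (1) give $\hat D_{jj}-V_{jj}=o_P(1)$. Since $\hat T\succeq k_0^2I$ and $\hat T\succeq\hat L$,

$$\|\mathbf e_j-\hat D_{jj}\hat T^{-1}\mathbf e_j\|^2=\|\hat T^{-1}\hat L\mathbf e_j\|^2\le k_0^{-2}\,\mathbf e_j^T\hat L\hat T^{-1}\hat L\mathbf e_j\le k_0^{-2}\hat L_{jj}.$$

So $\|(\hat T^{-1}-V^{-1})\mathbf e_j\|=o_P(1)$ for each fixed $j$. Both inverses have norm at most $k_0^{-2}$, and vectors in $B$ have uniformly small tails. With (3), this gives $\|\hat T^{-1}\hat\Delta-V^{-1}\Delta\|=o_P(1)$. The norm of $V^{-1}\Delta$ is bounded away from zero and infinity, so (9) yields (7).

**Step 3: the bound on $\Theta$.** By (8), the argument of $\Phi$ in (7) is at least $c\,g(\kappa(V,\Sigma))$. It remains to show that $\kappa(V,\Sigma)\le K(\Theta)$.

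Form the block diagonal matrix with $N$ copies of $\Sigma$. With the padded means it defines a point of $\Theta_{Np}$. A fit $L+D$ of this matrix has $\operatorname{tr}L\le qk_2$, so some diagonal block $L_N$ of $L$ has trace at most $qk_2/N$. The corresponding block of the fit is $T_N=L_N+D_\Sigma(L_N)$, which tends to $V$ as $N\to\infty$. Restricting Rayleigh quotients to that block gives $\kappa(T_N,\Sigma)\le K(\Theta)$. Let $N\to\infty$. ∎

## C Proof of Theorem 3

Write $b$ for the single loading column, and $\operatorname{off}(A)$ for $A$ with its diagonal set to zero. At a fit with all $\Omega_{jj}>k_0$, the residual is $R=\Sigma-T=\operatorname{off}(\Sigma-bb^T)$, and $b$ locally minimizes $\|R\|_F^2$. The first and second order conditions are

$$Rb=0,\qquad J:=Q-R\succeq0,\qquad\text{where }Q=\|b\|^2I+bb^T-2\operatorname{diag}(b_j^2).$$

If the fit is differentiable, its derivative in a symmetric direction $E$ satisfies

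$$J\dot b=\operatorname{off}(E)\,b,\qquad2\Omega_{jj}\dot\Omega_{jj}=E_{jj}-2b_j\dot b_j.\tag{14}$$

The sums (5) are the maxima of $|\dot b_j|$ and $|\dot\Omega_{jj}|$ over symmetric $E$ with entries in $[-1,1]$.

**Step 1: the examples.** Put $N=2500$ and $\lambda=1-1/N$. Split the coordinates into blocks of sizes $N$, $N$ and $p-2N$. Let $u$ and $v$ be the unit vectors with entries $N^{-1/2}$ on the first and second block, respectively. For $t\in\{0,1\}$, put

$$\Sigma_t=\big((1+1/N)I\oplus2I\oplus2I\big)+\lambda uu^T-t\,vv^T.$$

Its eigenvalues lie in $[1,2]$. I claim that its unique fit is given by

$$b=\pm\sqrt\lambda\,u,\qquad D=(1+1/N)I\oplus(2-t/N)I\oplus2I.$$

The residual $R$ of this candidate is $t(I/N-vv^T)$ on the second block and zero elsewhere.

Let $x,y,z$ be the three blocks of the loading vector of any fit. By (1), that vector has norm at most 1. Count only off-diagonal entries and use $y^TRy\le\|y\|^2/N$. The loss of this fit, minus $\|R\|_F^2$, is then at least

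$$\|\operatorname{off}(\lambda uu^T-xx^T)\|_F^2+2\|x\|^2(\|y\|^2+\|z\|^2)-2\|y\|^2/N.$$

If $\|x\|^2\le1/N$, the first term is at least $(\lambda^{3/2}-1/N)^2>2/N$, so the expression is positive. If $\|x\|^2>1/N$, it is positive unless $y=z=0$ and $x_ix_j=\lambda/N$ for all $i\ne j$. The last condition forces $x=\pm\sqrt\lambda\,u$, which proves the claim.

**Step 2: the examples are regular.** Here $J$ is block diagonal, with blocks

$$\lambda(1-2/N)I+\lambda uu^T,\qquad(\lambda-t/N)I+t\,vv^T,\qquad\lambda I.$$

For $a\ge1/2$ and $a'\ge0$, the matrix

$$(aI+a'uu^T)^{-1}=a^{-1}\Big(I-\frac{a'}{a+a'}uu^T\Big)$$

has absolute row sums at most 4. The same bound therefore holds for $J^{-1}$.

By uniqueness and compactness, fits of matrices near $\Sigma_t$ are near $(\pm b,D)$. They thus have all $\Omega_{jj}>1$ and satisfy the first order condition. Since $J$ is invertible, the implicit function theorem shows that the fit is differentiable. For $E$ with entries in $[-1,1]$, (14) gives

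$$|\dot b_j|\le4\|b\|_1\le4\sqrt N=200,\qquad|\dot\Omega_{jj}|\le(1+8)/2<5.$$

By the block structure, the sums (5) for a fixed $j$ do not depend on $p$, so they also converge, as [5] requires.

**Step 3: their limiting errors.** The matrix $V=\operatorname{diag}\Sigma_t$ is scalar on each block. Its value is $a=1+(1+\lambda)/N<1+2/N$ on the first block and $2-t/N$ on the second. Hence $u$ and $v$ are eigenvectors of $V^{-1/2}\Sigma_tV^{-1/2}$, with eigenvalues $m_1=2/a$ and $m_2=(2-t)/(2-t/N)$.

Take $\mu=0$ and $\Delta_t=\zeta V^{1/2}(u+v)$, where $\zeta=c\,(1/m_1+1/m_2)^{-1/2}$. Then $\Delta_t^T\Sigma_t^{-1}\Delta_t=c^2$. Let $B$ be any compact set containing $0$, $\Delta_0$ and $\Delta_1$. The argument of $\Phi$ in (7) equals

$$\zeta\,(m_1+m_2)^{-1/2}=c\,g(m_1/m_2).$$

For $t=0$ the factor model is exact and $m_1/m_2=2/a>1.99$. This proves (a). For $t=1$,

$$\frac{m_1}{m_2}>\frac{4-2/N}{1+2/N}>4-\frac{10}N=3.996,$$

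which proves the lower bound in (b).

**Step 4: the constant of $\Gamma(200,5)$.** Take any parameter in this space, with fit $T=bb^T+D$. By (1), $I\preceq D\preceq2I$, so $\|\Sigma-D\|\le1$. Again by (1), $\|b\|\le1$ and $R\succeq-I$. Hence

$$T\preceq\Sigma+I\preceq2\Sigma.\tag{15}$$

Let $Cx$ be the derivative $\dot b$ in the direction $E=xb^T+bx^T$. The entries of $E$ are at most $2\|x\|_\infty$ in absolute value, so $\|Cx\|_\infty\le400\|x\|_\infty$. All eigenvalues of the linear map $C$ therefore have modulus at most 400.

Since $\operatorname{off}(E)b=Qx$, (14) gives $JC=Q=C^TJ$. Thus $C$ preserves $\ker J$. It induces a self-adjoint map on $\mathbb R^p/\ker J$, with inner product $x^TJy$, and the eigenvalues of this map are eigenvalues of $C$. It follows that $Q\preceq400J$, and so

$$R=Q-J\preceq\tfrac{399}{400}\,Q.$$

Now $Rb=0$, and $x^TQx\le\|x\|^2$ for $x\perp b$. Therefore $R\preceq\frac{399}{400}I\preceq\frac{399}{400}T$, that is, $\Sigma\preceq\frac{799}{400}T$. With (15), this gives $\kappa(T,\Sigma)\le799/200=3.995$. ∎
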